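# Sharp sample size thresholds for rank selection in trace regression with rank-one Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Information criteria for adaptive nuclear norm regularized trace regression aim at rank consistency, and they have been tested on rank-one Gaussian predictors. We determine how far rank consistency can extend under this design, for any method. The coefficient is a $p_1\times p_2$ matrix, $p_1\le p_2$, of rank at most $R$ and with nonzero singular values in $[\delta,L\delta]$. Here $R$ and $L$ are fixed, $\delta\to0$ and $p_1\to\infty$. The noise is Gaussian, with variance either one or unknown in $[1/2,1]$. For methods that may use $R$, $L$ and $\delta$, uniform rank consistency has a sharp threshold at the sample size
$$\sqrt{p_2^2+p_1p_2/(\kappa\delta)^4}-p_2,$$
as long as this is at most of the order of a specified power of $1/\delta$. The constant $\kappa$ solves an extremal problem for power sums and changes in steps as the dimension grows. Beyond that power, we give a necessary and sufficient condition that does not involve the dimension. When singular values as large as one are allowed, we determine the order of the required sample size.

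*MSC codes (2020):* 62C20, 62H12, 62H15, 60B20

## 1 Introduction

Nuclear norm regularization is a standard way to fit a regression whose coefficient is a low-rank matrix. The rank of the fit depends on a tuning parameter, so every rule for choosing that parameter is also an estimator of the rank. Bach [1] introduced an adaptive nuclear norm that is rank consistent for suitable tuning sequences. Zhou and Li [20] tuned the ordinary nuclear norm by information criteria. Shang, Kong and Ma [14] proposed a Bayesian information criterion (BIC) for the adaptive norm and studied its rank consistency.

The theory in [14] fixes the dimension and the coefficient. The simulations there use predictors $X_i=P_iQ_i^\top$ with Gaussian factors, and as few as 50 observations for a $15\times45$ matrix of rank two, which has 116 free parameters. This raises the question of how large the matrix and how weak the signal can be before every rule fails under that design.

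Several results are close to this question. Bunea et al. [4] and Koltchinskii et al. [9] gave conditions for rank recovery in multivariate regression and matrix completion. Cai and Zhang [5] obtained estimation rates for rank-one Gaussian predictors. Carpentier and Nickl [6] showed that the detection boundary has order $\min\{\sqrt{p/n},n^{-1/4}\}$ for $p\times p$ predictors with independent Gaussian entries and known variance. Exact spectral and detection thresholds are known for spiked random matrices [2, 3, 7, 13]. Thresholds for weak recovery of the index directions are known in single-index and multi-index models with a fixed link and a sample size proportional to the dimension [12, 16]. These results do not give the threshold for selecting the rank from rank-one measurements.

In this paper, we find that threshold for bounded rank and weak singular values of comparable size, with Gaussian noise and growing dimension (Theorem 3.1). Three sources of information contribute to it.

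- The correlation of $y_i$ with $X_i$ gives the usual spiked matrix threshold.
- The variance of $y_i$ depends on $P_i$, which lowers the threshold for very rectangular matrices.
- The responses alone reveal several power sums of the squared singular values. These can count singular values that are too weak to produce an outlying eigenvalue.

We construct a selector that combines the three and prove a matching lower bound. The lower bound applies to every choice of weights, degrees of freedom and information criterion. Our selector is not obtained by tuning a nuclear norm, and we do not claim that BIC attains the threshold.

Several techniques are borrowed. The second moment method is used as in [13]. Weighting $P_iP_i^\top$ by a function of the response goes back to Li [11]; see also [12]. Spectra are recovered from moments in [10], and our use of moment matching and Chebyshev polynomials follows Wu and Yang [18, 19].

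Section 2 describes the model and proves the basic results. Section 3 proves the thresholds, Section 4 evaluates them in examples, and Section 5 concludes.

*Notations:* $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and $\|\cdot\|$ is the Euclidean norm. The $j$th largest eigenvalue of a symmetric matrix is $\mu_j(\cdot)$. For a vector $x$, put $m_l(x)=\sum_jx_j^l$. The Chebyshev polynomial of degree $j$ is $T_j$. Total variation distance is TV, and $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. For matrices, $O_P$ and $o_P$ refer to the spectral norm. Positive constants $c,C$ do not depend on $n,p_1,p_2,\delta$. Finally,
$$F(\beta)=2\quad(0\le\beta\le1),\qquad F(\beta)=\beta+1/\beta\quad(\beta\ge1).$$

## 2 Preliminaries

### 2.1 Model Analysis

We observe
$$y_i=\langle X_i,B^*\rangle+\epsilon_i,\qquad i=1,\dots,n,$$
under the following conditions.

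- **(C1)** $X_i=P_iQ_i^\top$, where $P_i\sim N(0,I_{p_1})$, $Q_i\sim N(0,I_{p_2})$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent.
- **(C2)** $B^*$ has rank at most $R$, where $R\le p_1\le p_2$, and its nonzero singular values lie in $[\delta,b]$.
- **(C3)** Either $\sigma=1$ is known, and we put $\nu=0$, or $\sigma^2\in[1/2,1]$ is unknown, and we put $\nu=1$.

The minimax error of rank selection is
$$\mathcal E_n(b)=\inf_{\hat r}\ \sup_{B^*,\sigma}\ \mathbb P\big(\hat r\ne\operatorname{rank}B^*\big).$$
The selector $\hat r$ may be randomized and may use $R,\delta,b$. The error is nonincreasing in $n$. We may treat $(P_i,Q_i)$ as observed, since it can be drawn from its known conditional law given $X_i$. One admissible selector is the rank of a solution of
$$\min_B\ \frac1{2n}\sum_{i=1}^n(y_i-\langle X_i,B\rangle)^2+\lambda\|W_1BW_2\|_*\tag{1}$$
with any data-dependent $\lambda,W_1,W_2$.

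Limits are taken along sequences with $\delta\to0$ and $R$ fixed, unless stated otherwise. Statements in probability are proved along arbitrary sequences of admissible parameters, so they hold uniformly. We write $\theta_1\ge\dots\ge\theta_R\ge0$ for the largest $R$ squared singular values of $B^*$.

Two quantities describe the answer. For the first, put
$$\omega=2n+\frac{n^2}{p_2},\qquad N(d)=\sqrt{p_2^2+\frac{p_1p_2}{d^4}}-p_2\asymp\min\Big\{\frac{\sqrt{p_1p_2}}{d^2},\frac{p_1}{d^4}\Big\}.\tag{2}$$
Thus $N(d)$ is the value of $n$ at which $d^4\omega=p_1$.

**Definition 2.1.** For $k\ge0$, let $\kappa_k$ be the smallest $\kappa\ge1$ for which there are $0\le r'<r\le R$, $x\in[1,\kappa^2]^r$ and $x'\in[1,\kappa^2]^{r'}$ with
$$m_l(x)=m_l(x')\qquad\text{for }1+\nu\le l\le k.\tag{3}$$
Put $\kappa_k=\infty$ if there is no such $\kappa$. For $L\ge1$, put $K=\max\{k:\kappa_k\le L\}$.

The sequence $\kappa_k$ is nondecreasing. A finite $\kappa_k$ is attained, by compactness.

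### 2.2 Basic Results

**Proposition 2.1.**

(i) $\kappa_k=1$ for $k\le\nu$. If $R\ge2$, then $\kappa_{\nu+1}=(R/(R-1))^{1/(2\nu+2)}$.

(ii) If $\theta,\theta'\in(\{0\}\cup[\delta^2,1])^R$ have different numbers of nonzero entries, then
$$\max_{1+\nu\le l\le R+\nu}|m_l(\theta)-m_l(\theta')|\ge c\,\delta^{2(R+\nu)}.$$

(iii) $\kappa_k<\infty$ if and only if $k\le R+\nu-1$.

(iv) For fixed $L>1$, $K=(1+o(1))\log R/\log\frac{L+1}{L-1}$ as $R\to\infty$.

*Proof.* (i) Condition (3) is empty for $k\le\nu$. For $k=\nu+1$ it implies $r\le r'\kappa^{2\nu+2}$. Constant vectors of lengths $R$ and $R-1$ attain the resulting bound.

(ii) Let $r>r'$ be the two numbers of nonzero entries, and let $\varepsilon$ be the maximum. Put $a=\nu(m_1(\theta)-m_1(\theta'))$ and write
$$\prod_j(1+\theta_jt)=\sum_je_jt^j,\qquad e^{at}\prod_j(1+\theta'_jt)=\sum_jc_jt^j.$$
The logarithms of these series have bounded coefficients, which differ by at most $\varepsilon$ up to order $R+\nu$. Hence $|e_j-c_j|\le C\varepsilon$ for $j\le R+\nu$.

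If $a\le0$, multiply both series by $e^{-at}$. The coefficient of $t^r$ becomes at least $e_r\ge\delta^{2r}$ in the first and zero in the second. So $\varepsilon\ge c\delta^{2r}$.

If $a>0$, then $\nu=1$. The polynomial $\prod(1+\theta_j't)$ has nonnegative coefficients and degree below $r$. Termwise comparison gives $c_r\le ac_{r-1}$ and $c_{r+1}\ge ac_r/(r+1)$. We may assume $C\varepsilon\le\delta^{2r}/2$, so that $c_r\ge e_r/2$ and $c_{r-1}\le2e_{r-1}$. Since $e_{r+1}=0$ and $e_{r-1}\le re_r/\delta^2$,
$$C\varepsilon\ge c_{r+1}\ge\frac{c_r^2}{(r+1)c_{r-1}}\ge\frac{\delta^{2r+2}}{8r(r+1)}.$$

(iii) Part (ii) and scaling give $\kappa_{R+\nu}=\infty$. Conversely, let $q(t)=\prod_{j<R}(1+jt)$, and let $a>0$ be small. For $\nu=0$ put $q_a(t)=q(t)+at^R$. For $\nu=1$ let $q_a$ be the Taylor polynomial of degree $R$ of $e^{at}q(t)$.

The monic polynomial $t^Rq_a(1/t)$ is close to $t^Rq(1/t)$, which has $R$ simple real roots. Its roots are therefore real, and they are negative because its coefficients are positive. Thus $q_a(t)=\prod_{j\le R}(1+x_jt)$ with all $x_j>0$. Comparing $\log q_a$ with $\log q$ gives (3) for $k=R+\nu-1$ and $x'=(1,\dots,R-1)$. Now rescale both vectors.

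(iv) Put $\rho=(L+1)/(L-1)$ and $\psi(x)=(L^2+1-2x)/(L^2-1)$. Then $\psi$ maps $[1,L^2]$ onto $[-1,1]$, and $\psi(0)=(\rho+1/\rho)/2$.

Suppose $\kappa_k\le L$ with $k\ge2$. Let $a\le k$ be the sum of the reciprocals of the zeros of $T_{k-1}\circ\psi$, and put
$$u(x)=(1+ax)\,T_{k-1}(\psi(x))/T_{k-1}(\psi(0)).$$
Then $1-u$ is a combination of $x^2,\dots,x^k$. So (3) gives
$$1\le r-r'=\sum_ju(x_j)-\sum_ju(x_j')\le4R(1+kL^2)\rho^{1-k},$$
which proves the upper bound on $K$.

For the lower bound we use a Bernstein–Szegő polynomial [15]. Let $M=\lfloor2k\rho^k\rfloor+1$, and let $h(w)=\sum_{j\le k}h_jw^j$ be the Taylor polynomial of $((1-\rho w)(1-w/\rho))^{-1/M}$. Comparison with $(1-\rho w)^{-2/M}$ gives $0\le h_j\le2\rho^j/M$ for $j\ge1$. Hence $\sum_{j\ge1}h_j<1=h_0$.

It follows that $\sum_jh_jT_{k+1-j}$ alternates in sign at the extrema of $T_{k+1}$, and so has $k+1$ zeros $t_i\in(-1,1)$. Substituting $(w+1/w)/2$ for its argument gives $\prod_i(1-2t_iw+w^2)=h(w)+w^{2k+2}h(1/w)$. Therefore
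$$(1-2\psi(0)w+w^2)\prod_i(1-2t_iw+w^2)^M\equiv1\pmod{w^{k+1}}.$$
This product has $s=M(k+1)+1$ quadratic factors. The corresponding product over the zeros of $T_s$ is $1+w^{2s}$.

Since $-\log(1-2tw+w^2)=2\sum_{j\ge1}T_j(t)w^j/j$, every polynomial of degree at most $k$ has the same sum over these two lists of $s$ points. Apply $\psi^{-1}$ and delete the entry $0$. This gives $\kappa_k\le L$ whenever $s\le R$. ∎

The next result describes the information in the responses alone.

**Proposition 2.2.**

(i) If $b\le1$, then for each fixed $l\ge1+\nu$ there is an estimator $\hat m_l=m_l(\theta)+O_P(n^{-1/2})$.

(ii) Fix nonnegative vectors $x,x'$ satisfying (3), and let $\theta=\delta^2x$ and $\theta'=\delta^2x'$. There are admissible noise levels $\sigma,\sigma'=1-O(\delta^2)$ for which the two densities of one response satisfy $d_H^2(f,f')=O(\delta^{4(k+1)})$.

*Proof.* Given $Q_i$, the response is centered normal with variance $\sigma^2+\sum_j\theta_jh_j^2$, where the $h_j$ are independent standard normal variables. Hence
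$$\log\mathbb Ee^{ty}=\frac{\sigma^2t^2}2+\sum_{l\ge1}\frac{m_l(\theta)t^{2l}}{2l}.$$
Sample cumulants give (i).

For (ii), take $\sigma^2=1-\nu m_1(\theta)$ and $\sigma'^2=1-\nu m_1(\theta')$. The two random variances have the same first $k$ cumulants. Write them as $v(1+\xi)$ and $v(1+\xi')$, where $v=\min(\sigma^2,\sigma'^2)$. Then $\xi,\xi'\ge0$ have the same first $k$ moments, and their $j$th moments are $O(\delta^{2j})$ for each fixed $j$. By scaling, assume $v=1$.

Let $\varphi_s$ be the $N(0,s)$ density, and put $f_0=\mathbb E[\varphi_{1+\xi}1_{\xi\le1/2}]$. Define $f_0'$ likewise. For $0\le t\le1/2$,
$$\frac{\varphi_{1+t}}{\varphi_1}=\sum_{j\ge0}t^j\,\frac{\mathrm{He}_{2j}}{2^jj!}.$$
These scaled Hermite polynomials are orthogonal in $L^2(\varphi_1)$ and have norm at most one. For every $j\ge0$,
$$\big|\mathbb E\xi^j1_{\xi\le1/2}-\mathbb E\xi'^j1_{\xi'\le1/2}\big|\le2^{k+1-j}\max(\mathbb E\xi^{k+1},\mathbb E\xi'^{k+1}).$$
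For $j>k$ this is immediate. For $j\le k$ it follows by passing to the complementary events.

Thus $\int(f_0-f_0')^2/\varphi_1=O(\delta^{4(k+1)})$. Also $f_0\ge\varphi_1/2$ for small $\delta$. Markov's inequality now gives
$$d_H^2(f,f')\le\int\frac{(f_0-f_0')^2}{f_0}+\mathbb P(\xi>\tfrac12)+\mathbb P(\xi'>\tfrac12)=O(\delta^{4(k+1)}).\qquad∎$$

We next consider the predictors given the responses. For standard normal $g,h\in\mathbb R^R$ and a diagonal matrix $D$, put
$$z=g^\top Dh,\qquad \ell_{y,D}(g,h)=e^{yz-z^2/2}\big/\,\mathbb Ee^{yz-z^2/2}.$$
Relative to Gaussian measure, this is the density of $(g,h)$ given $z+\epsilon=y$, where $\epsilon\sim N(0,1)$.

**Proposition 2.3.** Let $(g,g')$ and $(h,h')$ be independent jointly Gaussian pairs with standard marginals and cross-covariances $A_1$ and $A_2$. Put $a_i=\|A_i\|_F$, $d=\max(\|D\|_2,\|D'\|_2)$ and $w=1+|y|+|y'|$. If $dw\le c$, then
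$$\begin{aligned}\mathbb E\,\ell_{y,D}(g,h)\ell_{y',D'}(g',h')={}&1+yy'\langle DA_1D',A_2\rangle+\tfrac12(y^2-1)(y'^2-1)\sum_{i=1}^2\|DA_iD'\|_F^2\\&+O\big((dw)^3a_1a_2+(dw)^6(a_1^2+a_2^2)\big).\end{aligned}$$

*Proof.* Write $\ell_{y,D}=1+\ell_1(g)+\ell_2(h)+\ell_3(g,h)$, where $1+\ell_1$ and $1+\ell_2$ are the conditional expectations given $g$ and given $h$. With $t=\|Dg\|^2$,
$$\mathbb E[e^{yz-z^2/2}\mid g]=(1+t)^{-1/2}e^{y^2t/(2+2t)}=1+\tfrac12(y^2-1)t+O(w^4t^2e^{w^2t}).$$
Also $e^{yz-z^2/2}=1+yz+O(w^2z^2e^{w|z|})$. For small $dw$ it follows that, in $L^2$,
$$\ell_1=\tfrac12(y^2-1)(\|Dg\|^2-\|D\|_F^2)+O((dw)^4),\qquad \ell_3=yz+O((dw)^2),$$
and $\ell_2$ has the same expansion as $\ell_1$.

Conditional expectation from $(g',h')$ to $(g,h)$ preserves Hermite bidegree. On bidegree $(i,j)$ it has norm at most $\|A_1\|_2^i\|A_2\|_2^j$ [8, Chapter 4]. The function $\ell_1$ is even and centered, so it has only bidegrees $(i,0)$ with $i\ge2$. The same holds symmetrically for $\ell_2$, and $\ell_3$ has only bidegrees with $i,j\ge1$.

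The leading terms, and hence the remainders, lie in these same subspaces. This gives the error bound. The main terms follow from
$$\mathbb E[(g^\top Dh)(g'^\top D'h')]=\langle DA_1D',A_2\rangle,\qquad\operatorname{Cov}(\|Dg\|^2,\|D'g'\|^2)=2\|DA_1D'\|_F^2.\qquad∎$$

**Proposition 2.4.** Let $U,U'$ be independent and uniform among $p\times R$ matrices with orthonormal columns. Put $\tilde p=p^2/(p+R+1)\ge p/3$. For $0\le s<1$,
$$\mathbb E\exp\big(s\tilde p\,\|U^\top U'\|_F^2/2\big)\le(1-s)^{-R^2/2}.$$

*Proof.* Realize $U$ as the polar factor of a standard Gaussian $p\times R$ matrix $Z$. Then $\mathbb E[Z\mid U]=\gamma U$, where $\gamma$ is the mean of a uniformly chosen singular value of $Z$. That singular value has second moment $p$ and fourth moment $p(p+R+1)$, so Hölder's inequality gives $\gamma^2\ge\tilde p$. By Jensen's inequality, the expectation is at most $\mathbb E\exp(s\|Z^\top U'\|_F^2/2)=(1-s)^{-R^2/2}$. ∎

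We use the following known facts about a standard Gaussian $n\times p$ matrix $Z$.

- **(G1)** If $n\ge p$, all singular values of $Z$ lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$ [17].
- **(G2)** For a deterministic symmetric $W$,
$$\mathbb E\|WZ\|_2\le C(\|W\|_F+\sqrt p\|W\|_2),\qquad\mathbb E\|Z^\top WZ-(\operatorname{tr}W)I\|_2\le C(\sqrt p\|W\|_F+p\|W\|_2).$$
These are Chevet's inequality and the Hanson–Wright inequality applied on a net [17].
- **(G3)** Let $n,p\to\infty$ with $n/p\to\gamma\in(0,1]$. Let $A$ be deterministic of rank at most $R$, with squared singular values tending to $t_1\ge\dots\ge t_R\ge0$. The $j$th squared singular value of $A+Z/\sqrt p$ tends in probability to $1+\gamma+\sqrt\gamma F(t_j/\sqrt\gamma)$ [3].

For very rectangular matrices we need the following substitute for (G3). Its proof uses the standard moment and Schur complement methods.

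**Proposition 2.5.** Let $Z$ be a standard Gaussian $n\times p$ matrix, with $p\to\infty$. Let the symmetric matrix $W$ and the $n\times R$ matrix $\Gamma$ be deterministic, with
$$\operatorname{tr}W\to0,\qquad p\|W\|_F^2\to1,\qquad p\|W\|_2\to0,\qquad p\,\Gamma^\top\Gamma\to I_R.$$
For fixed $\beta_1\ge\dots\ge\beta_R\ge0$ and $j\le R$,
$$\mu_j\begin{pmatrix}\operatorname{Diag}(\beta)&\Gamma^\top Z\\Z^\top\Gamma&Z^\top WZ\end{pmatrix}\to F(\beta_j)\quad\text{in probability}.$$

*Proof.* (a) *The bulk.* Put $M_0=Z^\top WZ-(\operatorname{tr}W)I$. Wick's formula gives
$$\mathbb E\operatorname{tr}M_0^m=\sum_\pi p^{v(\pi)}\prod_{i=1}^{s(\pi)}\operatorname{tr}W^{l_i(\pi)}.\tag{4}$$
The sum is over pairings of the $2m$ Gaussian factors in which no two factors from the same copy of $M_0$ are paired. The cycle lengths satisfy $l_i\ge2$ and $\sum l_i=m$. Also $v+s\le m+1$, since the free row and column indices are the vertices of a connected graph with at most $m$ edges.

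We have $|\operatorname{tr}W^l|\le\|W\|_F^2\|W\|_2^{l-2}$. So, for fixed $m$, a term with some $l_i\ge3$ is $o(p)$. The other terms are the Wick expansion for a Gaussian orthogonal ensemble with off-diagonal variance $\|W\|_F^2$. The mean spectral distribution therefore tends to the semicircle law on $[-2,2]$.

Replacing one column of $Z$ changes the spectral distribution function by at most $2/p$. The bounded differences inequality then gives convergence in probability.

(b) *The norm.* Let $n'=\lfloor\|W\|_F^2/\|W\|_2^2\rfloor$, so that $n'/p\to\infty$. Put $w=\|W\|_F/\sqrt{n'}\in[\|W\|_2,\sqrt2\|W\|_2]$. Then $|\operatorname{tr}W^l|\le n'w^l$ for $l\ge2$, so (4) is at most its value for $W=wI_{n'}$. For even $m$, (G1) gives
$$(\mathbb E\|M_0\|_2^m)^{1/m}\le p^{1/m}w\big\{2\sqrt{n'}(\sqrt p+C\sqrt m)+C(p+m)\big\}.$$
Taking $m\asymp\sqrt p$ and using Markov's inequality yields $\|Z^\top WZ\|_2\le2+o_P(1)$.

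(c) *The outliers.* Let $\Pi$ project onto the columns of $\Gamma$, and put $W'=(I-\Pi)W(I-\Pi)$. The difference $W-W'$ has rank at most $2R$ and norm at most $2\|W\|_2$. So $W'$ satisfies the same hypotheses, and $M=Z^\top W'Z$ differs from $Z^\top WZ$ by $O_P(p\|W\|_2)=o_P(1)$. Replace the lower right block by $M$.

The rows of $Z^\top\Gamma$ are independent $N(0,\Gamma^\top\Gamma)$ vectors, independent of $M$. For $t>1$, the Stieltjes transform of the semicircle law therefore gives
$$\Gamma^\top Z\,(F(t)I-M)^{-1}Z^\top\Gamma\to t^{-1}I_R\quad\text{in probability}.$$
Subtract $F(t)I$ from the full matrix. Its lower right block is negative definite with probability tending to one, and the Schur complement tends to $\operatorname{Diag}(\beta)-tI$.

For $t\notin\{\beta_j\}$, the number of eigenvalues above $F(t)$ is thus $\#\{j:\beta_j>t\}$ with probability tending to one. By interlacing and (a), the $j$th eigenvalue is also at least $2-o_P(1)$. These two facts prove the claim. ∎

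## 3 Thresholds for Rank Selection

We first define the selector. Put $\hat s^2=n^{-1}\sum_iy_i^2$ and
$$M_n=\frac1{\hat s^2p_2}\Big(\sum_iy_iX_i\Big)\Big(\sum_iy_iX_i\Big)^\top-\sum_iP_iP_i^\top.$$
Let $\tau=\sigma^2\sqrt{p_1/\omega}$ and $\hat\tau=\hat s^2\sqrt{p_1/\omega}$. With the inverse $F^{-1}:[2,\infty)\to[1,\infty)$, define
$$\hat\theta_j=\hat\tau\,F^{-1}\Big(\max\Big\{2,\ \frac{\mu_j(M_n)}{\sqrt{p_1\omega}}-\sqrt{\frac{p_1}{p_2}}\Big\}\Big),\qquad j\le R.$$
This estimates $\max(\theta_j,\tau)$. Let $\mathcal X$ be the compact set of nonincreasing vectors in $(\{0\}\cup[1,L^2])^R$. The selected rank is the number of nonzero entries of a minimizer over $x\in\mathcal X$ of
$$\sum_{j=1}^R\Big|\max\Big(x_j,\frac{\hat\tau}{\delta^2}\Big)-\frac{\hat\theta_j}{\delta^2}\Big|+\sum_{l=1+\nu}^k\Big|m_l(x)-\frac{\hat m_l}{\delta^{2l}}\Big|.\tag{5}$$

**Theorem 3.1.** Assume (C1)–(C3) with $b=L\delta$. Let $R\ge1$ and $L\ge1$ be fixed, and let $\delta\to0$ and $p_1\to\infty$.

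(i) Suppose that, for some $k\in\{0,\dots,K\}$,
$$N(\delta)\delta^{4k}\to\infty\qquad\text{and}\qquad N(\delta)\delta^{4(k+1)}=O(1).$$
Then, for every fixed $\eta\in(0,1)$,
$$\begin{aligned}n\ge(1+\eta)N(\kappa_k\delta)&\ \Longrightarrow\ \mathcal E_n(L\delta)\to0,\\n\le(1-\eta)N(\kappa_k\delta)&\ \Longrightarrow\ \liminf\mathcal E_n(L\delta)>0.\end{aligned}$$

(ii) Suppose that $N(\delta)\delta^{4(K+1)}\to\infty$. Then $\mathcal E_n(L\delta)\to0$ if and only if $n\delta^{4(K+1)}\to\infty$.

Since $N(\delta)\to\infty$, every sequence of problems has a subsequence that falls in one of these cases.

*Proof.* We use Lemmas 3.1 and 3.2, which are proved below.

*Lower bounds.* In case (i), take $x,x'$ attaining $\kappa_k$ and pad them with zeros. The two priors in Lemma 3.1 are supported on admissible matrices of different ranks. Hence $\mathcal E_n\ge(1-\mathrm{TV})/2$, and Lemma 3.1(i) applies.

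In case (ii), suppose $n\delta^{4(K+1)}$ is bounded along a subsequence. There $n=o(N(\delta))$, and the same argument applies with $k=K$.

*Upper bounds.* In case (i), discard observations so that $n=\lceil(1+\eta)N(\kappa_k\delta)\rceil$. Then $n\delta^{4k}\to\infty$. By Proposition 2.2(i) and Lemma 3.2(i), criterion (5) equals $\Psi_t(x,\theta/\delta^2)+o_P(1)$ uniformly on $\mathcal X$, where $t=\tau/\delta^2$ and
$$\Psi_t(x,x')=\sum_j|\max(x_j,t)-\max(x'_j,t)|+\sum_{l=1+\nu}^k|m_l(x)-m_l(x')|.$$
By (2), $t\le t_1:=\kappa_k^2/\sqrt{1+\eta}$.

Suppose $\Psi_t(x,x')=0$ with $t\le t_1$. The entries of $x$ and $x'$ above $t$ then coincide. Their remaining nonzero entries lie in $[1,t]$ and satisfy (3). Since $t<\kappa_k^2$, the two vectors have equally many nonzero entries.

By compactness, $\Psi_t(x,x')$ is bounded away from zero over $t\in[0,t_1]$ and pairs with different numbers of nonzero entries. It vanishes at $x=x'$. So (5) selects the true rank with probability tending to one.

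In case (ii), keep only the second sum in (5), with $k=K+1$. Since $\kappa_{K+1}>L$, the same compactness argument applies. ∎

The first lemma gives the lower bounds. Bounded second moments alone would not suffice, because two laws with bounded second moments relative to a third law can be mutually singular. We therefore also prove uniform integrability.

**Lemma 3.1.** Fix $\kappa\ge1$ and $x,x'\in[0,\kappa^2]^R$ satisfying (3). Put $D=\delta\operatorname{Diag}(x)^{1/2}$ and $D'=\delta\operatorname{Diag}(x')^{1/2}$. Let $U,V$ be independent and uniform with $R$ orthonormal columns. Let $\mathbb Q,\mathbb Q'$ be the laws of the sample under the priors $UDV^\top$ and $UD'V^\top$, with the noise levels of Proposition 2.2(ii).

(i) If $p_1\to\infty$, $n\delta^{4(k+1)}=O(1)$ and $n\le(1-\eta)N(\kappa\delta)$, then $\limsup\mathrm{TV}(\mathbb Q,\mathbb Q')<1$.

(ii) If $n\delta^{4(k+1)}\to0$ and $n/N(\delta)\to0$, then $\mathrm{TV}(\mathbb Q,\mathbb Q')\to0$.

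*Proof.* Replacing $n$ by $\max(n,\lceil1/\delta\rceil)$ preserves the hypotheses and cannot decrease TV. So assume $n\to\infty$. Note that $\delta\log^Cn\to0$ for every fixed $C$.

(a) *Conditioning on the responses.* The response vector is independent of $(U,V)$ and has density $f^{\otimes n}$ or $f'^{\otimes n}$. The responses are uniformly subexponential. So there are sets $\mathcal Y_n$, of probability tending to one under both laws, on which uniformly
$$\max_i|y_i|\le\log^2n,\qquad\frac1n\sum_iy_i^2=1+o(1),\qquad\frac1n\sum_iy_i^4=3+o(1).$$
All estimates below are uniform on $\mathcal Y_n$. Given the responses, the predictors have density
$$\Lambda=\mathbb E_{U,V}\prod_i\ell_{y_i/\sigma,\,D/\sigma}(U^\top P_i,V^\top Q_i)$$
relative to standard Gaussian measure. Define $\Lambda'$ likewise, and write $\mathbb E_0$ for Gaussian expectation.

(b) *Second moments.* For $\rho\in[0,1]$, let $\mathcal O_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite degree $m$ by $\rho^m$. Take an independent copy $(U',V')$ and put
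$$A_1=U^\top U',\qquad A_2=V^\top V',\qquad a_i=\|A_i\|_F,\qquad S=p_1a_1^2+p_2a_2^2.$$
Then $\mathbb E_0[\Lambda\,\mathcal O_\rho\Lambda']=\mathbb EJ_\rho$, where $J_\rho$ is the product over the observations of the expectations in Proposition 2.3, with cross-covariances $\rho A_1$ and $\rho A_2$.

Since $n\le N(\delta)$, we have $n\delta^2a_1a_2+n\delta^4(a_1^2+a_2^2)\le S$. Each factor of $J_\rho$ is $1+O(\delta^2\log^8n)$. Taking logarithms and summing therefore gives, uniformly in $A_1,A_2,\rho$,
$$\log J_\rho=\rho^2q+o(1)S,\qquad q=n\Big(\langle DA_1D',A_2\rangle+\sum_{i=1}^2\|DA_iD'\|_F^2\Big).\tag{6}$$
The same formula holds for the pairs $(\Lambda,\Lambda)$ and $(\Lambda',\Lambda')$, with the corresponding diagonal matrices.

Put $d=\kappa\delta$, $u_0=nd^2/\sqrt{p_1p_2}$ and $u_i=2nd^4/p_i$ for $i=1,2$. With $v=(\sqrt{p_1}a_1,\sqrt{p_2}a_2)^\top$,
$$|q|\le\frac12v^\top\begin{pmatrix}u_1&u_0\\u_0&u_2\end{pmatrix}v.$$

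In case (ii), all three entries tend to zero. Proposition 2.4 gives $\mathbb E_0\Lambda^2\to1$ and $\mathbb E_0\Lambda'^2\to1$, so both densities tend to one in $L^1$. Also $nd_H^2(f,f')\to0$. This proves (ii).

In case (i), $u_0^2+u_1=d^4\omega/p_1\le1-\eta$ and $u_2\le2d^2u_0\to0$. When $u_2$ is replaced by zero, the largest eigenvalue $\mu$ satisfies $\mu^2=u_1\mu+u_0^2$, so $\mu\le\sqrt{1-\eta}$. Hence there is a fixed $s<1$ such that eventually
$$|\log J_\rho|\le sS/2.\tag{7}$$
As $p_1\to\infty$, Proposition 2.4 shows that $\mathbb E(1+S)e^{sS/2}$ is bounded. In particular, $\Lambda$ and $\Lambda'$ are bounded in $L^2$. Since $\mathbb ES=2R^2$, Jensen's inequality also gives
$$\mathbb E_0\Lambda\Lambda'\ge e^{-R^2}.\tag{8}$$

(c) *Uniform integrability.* Let $\Lambda_m$ be the component of $\Lambda$ of Hermite degree $m$. By (6) and (7) for the pair $(\Lambda,\Lambda)$,
$$\sum_m(1-\rho^m)\,\mathbb E_0\Lambda_m^2=\mathbb E(J_1-J_\rho)\le C(1-\rho)+o(1).$$
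Taking $\rho=1-1/M$ shows that the part of degree above $M$ has squared $L^2$ norm at most $C/M+o(1)$.

By Gaussian hypercontractivity [8, Chapter 5], the part of degree at most $M$ has $L^4$ norm at most $3^{M/2}\|\Lambda\|_{L^2}$. The event $\{\Lambda>t\}$ has Gaussian probability at most $1/t$. Thus
$$\|\Lambda1_{\Lambda>t}\|_{L^2}\le(C/M+o(1))^{1/2}+C\,3^{M/2}t^{-1/4},$$
and likewise for $\Lambda'$. Now use
$$\Lambda\Lambda'\le t\min(\Lambda,\Lambda')+\Lambda^21_{\Lambda>t}+\Lambda'^21_{\Lambda'>t}.$$
Choosing first $M$ and then $t$ large, (8) gives $\mathbb E_0\min(\Lambda,\Lambda')\ge c$ eventually.

Finally, by Le Cam's inequality,
$$1-\mathrm{TV}(\mathbb Q,\mathbb Q')\ge c\int_{\mathcal Y_n}\min(f^{\otimes n},f'^{\otimes n})\ge\frac c2\Big(1-\frac{d_H^2(f,f')}2\Big)^{2n}-o(1).$$
Proposition 2.2(ii) gives $nd_H^2(f,f')=O(1)$, which proves (i). ∎

The second lemma describes the eigenvalues of $M_n$.

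**Lemma 3.2.** Assume (C1)–(C3), $\delta\to0$ and $n=O(\delta^{-C})$ for some fixed $C$.

(i) If $b=L\delta$, $p_1\to\infty$ and $n\asymp N(\delta)$, then $\hat\tau=\tau+o_P(\delta^2)$ and $\hat\theta_j=\max(\theta_j,\tau)+o_P(\delta^2)$ for $j\le R$.

(ii) If $b=1$ and $n/N(\delta)\to\infty$, then the number of eigenvalues of $M_n$ above $\omega\delta^2/(R+2)$ equals $\operatorname{rank}B^*$ with probability tending to one.

*Proof.* Rotate so that $B^*=D\oplus0$, where $D$ is diagonal of size $m$. Take $m=R$ in (i) and $m=\operatorname{rank}B^*$ in (ii). Write the matrices with rows $P_i^\top$ and $Q_i^\top$ as $P=(G,Z)$ and $Q=(H,Z')$, where $G$ and $H$ have $m$ columns. Then $Z$ and $Z'$ are independent of each other and of $(y,G,H)$. Put
$$\Delta=\operatorname{Diag}(y)/\hat s,\qquad\Omega=\frac{Z'Z'^\top-(p_2-m)I}{p_2},\qquad W=\Delta^2-I+\Delta\Omega\Delta.$$
We have $\operatorname{tr}\Delta^2=n$ and $\|\Delta\|_2=O_P(\log n)$. By (G2), $(m/p_2)P^\top\Delta^2P=O_P(\sqrt\omega)$. Hence
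$$M_n=P^\top WP+p_2^{-1}(P^\top\Delta H)(P^\top\Delta H)^\top+O_P(\sqrt\omega).\tag{9}$$

For corresponding rows $g,h$ of $G,H$, we have $\mathbb E\,ygh^\top=D$ and $\mathbb E\,y^2(gg^\top-I)=2D^2$. Chebyshev's inequality and $\operatorname{tr}(\Delta^2-I)=0$ give
$$\hat s^2=\sigma^2+\|D\|_F^2+o_P(1),\qquad G^\top\Delta H=\frac{nD}{\hat s}+O_P(\sqrt n),\qquad G^\top(\Delta^2-I)G=\frac{2nD^2}{\hat s^2}+O_P(\sqrt n).\tag{10}$$
The entries of $\Omega$ on and above the diagonal are centered and uncorrelated, with variances $(1+1_{i=j})(p_2-m)/p_2^2$. Together with (G2), this gives
$$\begin{gathered}\operatorname{tr}W=O_P(\sqrt{n/p_2}),\qquad\|W\|_F=O_P(\sqrt\omega),\qquad\|W\|_2=O_P(n/p_2+\log^2n),\\G^\top WG=2nD^2/\hat s^2+O_P(\sqrt\omega).\end{gathered}\tag{11}$$

*Proof of (ii).* Here $\omega\delta^4/p_1\to\infty$ and $n\delta^2\to\infty$. By (9)–(11), the upper left $m\times m$ block of $M_n$ has smallest eigenvalue at least $(1-o_P(1))\omega\delta^2/(R+1)$. By (G2), the lower right block has norm
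$$O_P\big(\sqrt{p_1\omega}+p_1n/p_2+p_1\log^2n\big)=o_P(\omega\delta^2),$$
where we used $p_1n/p_2\le\sqrt{p_1\omega}$ and $\delta\log n\to0$. Interlacing proves (ii).

*Proof of (i).* Now $\omega\delta^4\asymp p_1$, $\tau\asymp\delta^2$ and $\hat s=\sigma+o_P(1)$, which gives the claim on $\hat\tau$. Pass to a subsequence on which $\theta_j/\tau\to\beta_j$ and $p_1/p_2\to\gamma\in[0,1]$. It suffices to show
$$\mu_j(M_n)/\sqrt{p_1\omega}\to\sqrt\gamma+F(\beta_j)\quad\text{in probability}.\tag{12}$$

*Case $\gamma>0$.* Here $n/p_2\asymp\delta^{-2}$ and $\sqrt{p_1\omega}\sim n\sqrt\gamma$. By (10) and (G2), the matrices $P^\top P/n$, $P^\top\Delta^2P/n$ and $H^\top\Delta^2H/n$ are each $I+o_P(1)$. Put $Y=P^\top\Delta Q/\sqrt n$. Its blocks are as follows.

- The last $p_2-R$ columns equal $(P^\top\Delta^2P/n)^{1/2}\Xi_2$, where $\Xi_2$ is standard Gaussian and independent of $(y,P,H)$.
- The lower left block equals $\Xi_1(H^\top\Delta^2H/n)^{1/2}$, where $\Xi_1$ is standard Gaussian and a function of $(y,P,H)$.
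- The upper left block equals $\sqrt nD/\sigma+o_P(\sqrt{p_2})$.

Thus $Y=\sqrt nB^*/\sigma+\Xi+o_P(\sqrt{p_2})$ for a standard Gaussian matrix $\Xi$. Also
$$M_n/\sqrt{p_1\omega}=(YY^\top/p_2-I)/\sqrt\gamma+o_P(1).$$
Since $n\theta_j/(\sigma^2p_2)\to\sqrt\gamma\beta_j$, (G3) gives (12).

*Case $\gamma=0$.* The matrix $P^\top\Delta H$ is within $O_P(\sqrt{np_1})$ of $nD/\hat s$ padded with zero rows. So the second term of (9) is $n^2D^2/(p_2\hat s^2)\oplus0$ plus an error. Divided by $\sqrt{p_1\omega}$, that error is
$$O_P\big(\delta\sqrt{n/p_2}+\sqrt{p_1/p_2}\big)=o_P(1),$$
because $n\delta^2=O(\sqrt{p_1p_2})$. With $\bar W=W/\sqrt{p_1\omega}$, we obtain
$$\frac{M_n}{\sqrt{p_1\omega}}=\begin{pmatrix}\operatorname{Diag}(\beta)&G^\top\bar WZ\\Z^\top\bar WG&Z^\top\bar WZ\end{pmatrix}+o_P(1).$$
We apply Proposition 2.5 conditionally on $(G,W)$, with $\Gamma=\bar WG$. By (11), $\operatorname{tr}\bar W=o_P(1)$ and $p_1\|\bar W\|_2=O_P(\sqrt{p_1/p_2}+\delta^2\log^2n)=o_P(1)$. Two hypotheses remain.

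First, we show $\|W\|_F^2=(1+o_P(1))\omega$. The kurtosis of the responses tends to three, so $\|\Delta^2-I\|_F^2=(2+o_P(1))n$. The inner product of $\Delta^2-I$ with $\Delta\Omega\Delta$ is $O_P(\sqrt{n/p_2})$.

Given $\Delta$, the mean of $\|\Delta\Omega\Delta\|_F^2$ is $(1+o_P(1))n^2/p_2$. Its variance is $O_P(n^3/p_2^2)$, because $\mathbb E\Omega_{ij}^4\le C/p_2^2$ and entries with disjoint index pairs are independent. Adding the three terms proves the claim.

Second, we show $G^\top W^2G=\omega(I+o_P(1))$. Fix a unit vector $u\in\mathbb R^R$ and put $v=\Delta Gu$. Then $\|v\|^2=(1+o_P(1))n$ and $\|\Delta v\|^2=O_P(n)$. Split $Z'$ into its components along $v$ and orthogonal to $v$. Conditionally on $(y,G,H)$, this gives the representation in law
$$Z'Z'^\top v=\|\xi\|^2v+\|v\|\,\|\xi\|\Big(I-\frac{vv^\top}{\|v\|^2}\Big)\zeta,$$
with independent standard normal $\xi\in\mathbb R^{p_2-R}$ and $\zeta\in\mathbb R^n$. Hence
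$$WGu=(\Delta^2-I)Gu+(1+o_P(1))\sqrt{n/p_2}\,\Delta\zeta+O_P(\sqrt{n/p_2}).$$
The first two vectors have squared norms $(2+o_P(1))n$ and $(1+o_P(1))n^2/p_2$. Their inner product is $O_P(n/\sqrt{p_2})=o_P(\omega)$. So $\|WGu\|^2=(1+o_P(1))\omega$, and polarization proves the claim. Proposition 2.5 now gives (12). ∎

**Remark 3.1.** The quantity $\omega$ appears in both lemmas. Its term $n^2/p_2$ comes from the correlation of $y_i$ with $X_i$. Its term $2n$ comes from the correlation of $y_i^2$ with $P_iP_i^\top$. Below the threshold in Theorem 3.1(i), we prove that the error stays bounded away from zero. We do not claim that it approaches $1/2$.

Theorem 3.1 requires all singular values to be weak. Without that restriction we still obtain the order of the sample size.

**Theorem 3.2.** Assume (C1)–(C3) with $b=1$. Let $R$ be fixed and $\delta\to0$. The dimensions may be bounded or growing. Put
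$$N_*=\min\Big\{\frac{\sqrt{p_1p_2}}{\delta^2},\ \frac{p_1}{\delta^4},\ \frac1{\delta^{4(R+\nu)}}\Big\}.$$
If $n/N_*\to\infty$, then $\mathcal E_n(1)\to0$. If $n/N_*\to0$, then $\liminf\mathcal E_n(1)\ge1/2$.

*Proof.* For the lower bound, use Proposition 2.1(iii) and Lemma 3.1(ii) with $k=R+\nu-1$.

For the upper bound, suppose first that the third term is the minimum. Choose a vector in $(\{0\}\cup[\delta^2,1])^R$ whose power sums of orders $1+\nu,\dots,R+\nu$ are closest to the $\hat m_l$. By Propositions 2.1(ii) and 2.2(i), its number of nonzero entries is consistent for the rank.

Otherwise $N_*\asymp N(\delta)$. Keep at most $\delta^{-4(R+\nu)-1}$ observations and apply Lemma 3.2(ii). ∎

## 4 Examples

The examples below are exact asymptotic calculations, with $\delta\to0$ and $p_1\to\infty$.

### 4.1 Square Matrices

Take $p_1=p_2=p$, known variance, $R=2$ and $L\ge\sqrt2$. Then $N(d)\sim p/d^2$, $\kappa_0=1$, $\kappa_1=\sqrt2$ and $K=1$. Theorem 3.1 gives the following.

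| Dimension | Uniform rank consistency |
|---|---|
| $p=O(\delta^{-2})$ | sharp threshold at $n=p/\delta^2$ |
| $p\delta^2\to\infty$ and $p=O(\delta^{-6})$ | sharp threshold at $n=p/(2\delta^2)$ |
| $p\delta^6\to\infty$ | possible if and only if $n\delta^8\to\infty$ |

In the second row, the threshold is half the sample size at which a singular value $\delta$ produces an outlying eigenvalue. The hardest pair has singular values $(\delta,\delta)$ and $(\sqrt2\delta,0)$. In the third row, $p$ may be arbitrarily large compared with $n$.

### 4.2 Rectangular Matrices

Take unknown variance and $R=1$, and suppose $p_2\delta^4/p_1\to\infty$. Then $K=1$, $\kappa_1=1$ and $N(\delta)\sim p_1/(2\delta^4)$. If $p_1=O(\delta^{-4})$, the sharp threshold is $p_1/(2\delta^4)$, which is $o(p_2)$. If $p_1\delta^4\to\infty$, the condition is $n\delta^8\to\infty$.

Predictors with independent standard normal entries have the same covariance matrix but behave differently. For them, compare $B^*=0$, $\sigma=1$ with $B^*=\delta uv^\top$, $\sigma^2=1-\delta^2$, where $u,v$ are uniform unit vectors. By Mehler's formula, and in the notation of Lemma 3.1, the second moment of the likelihood ratio is
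$$\mathbb E(1-\delta^2A_1A_2)^{-n}\le\mathbb E\exp\big(n\delta^2S/\sqrt{p_1p_2}\big)$$
for small $\delta$. By Proposition 2.4, this tends to one when $n=o(\sqrt{p_1p_2}/\delta^2)$. So in this regime that design needs a sample size of strictly larger order. The covariance matrix of the predictors does not determine the threshold.

## 5 Conclusion

For rank-one Gaussian predictors, Gaussian noise and bounded rank, we have found how far the rank consistency studied in [14] can be extended to weak signals and growing dimension. When the nonzero singular values are weak and comparable, the answer is a threshold with an exact constant, followed in very high dimension by a dimension-free condition. No tuning of (1) is uniformly rank consistent below these limits, and the selectors of Section 3 attain them.

We have not determined the exact constant when strong and weak singular values coexist, or whether some data-driven version of (1) attains the threshold. Our results also concern the unnormalized design of the simulations in [14], whereas the conditions of that paper normalize $\|X\|_F=1$.
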